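# Iterated Logarithms in the Low-Noise Capacity of the Symmetric Primitive Relay Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the symmetric primitive relay channel when its two source links are nearly noiseless: on a fixed finite alphabet, the letter $x$ is received as $y\ne x$ with probability $\varepsilon A(x,y)$, where $A$ is fixed and $\varepsilon\to0$. If $P_e$ is the average symbol error probability, full cooperation adds about $P_e\ln(1/P_e)$ nats to the capacity. We show that the largest gap between the cut-set bound and the capacity, over all relay link rates, is $(1+o(1))P_e\ln\ln(1/P_e)$. We also find the coefficient of this double logarithm at link rate $\rho\varepsilon\ln(1/\varepsilon)$ for every fixed $\rho$.

We then strengthen the upper bound of El Gamal, Gohari and Nair. On the interval of $\rho$ where the double logarithm is present, and apart from finitely many values, the new bound identifies the next term. It is either $O(\varepsilon)$ or an explicit multiple of $\varepsilon$ times a deeper iterated logarithm. Every depth of three or more occurs for some channel, and the earlier bound misses these terms.

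For binary symmetric links with crossover probability $p\to0$, asymptotically half of Cover's critical link rate yields all but a vanishing fraction of the cooperation gain. Between that rate and the critical rate, we determine the capacity to within $(0.086+o(1))p$ nats.

## I. Introduction

The capacity of the relay channel [1], [2] is unknown even in the symmetric primitive model proposed by Cover [3]. In this model the relay and the destination observe the source through independent copies of one channel, and the relay has a noiseless link of rate $R_0$ to the destination. Zhang [4] showed that the cut-set bound can be loose here, and Xue [5] quantified the gap. Wu, Özgür and Xie [6] obtained stronger bounds from the geometry of typical sets, and Liu and Özgür [7] gave further improvements using reverse hypercontractivity. El Gamal, Gohari and Nair [8] later proved a strengthened cut-set bound with an auxiliary random variable.

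Cover asked for the least link rate $R_0^*$ at which the capacity reaches its full-cooperation value. For binary symmetric links, it was observed in [6] that the hash-and-forward upper bound on $R_0^*$ is asymptotically twice the cut-set lower bound as the crossover probability $p$ tends to zero. The upper bound turned out to be exact [9]; see [8], [10] for general channels. This leaves a window of link rates, from about $p\ln(1/p)$ to about $2p\ln(1/p)$, in which the cut-set bound has saturated but the capacity has not. *How much is the second half of the link worth?*

In this paper we answer this question for all nearly noiseless channels of the form described above. Put $L=\ln(1/\varepsilon)$. A relay that forwards its observation spends about $L$ nats on each of its own errors. It can hide an error $x\to z$ by making the same substitution deliberately with probability $\lambda$. This lowers the cost to $\ln(1/\lambda)$, as in the covering of point patterns [11]. However, if the channel can also turn $z$ into $x$, the substitutions prevent the destination from correcting its own errors $z\to x$.

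The source can remove this conflict with a commonly decoded layer, conditioned on which $z$ has probability $1/L$. That layer costs $\ln L$ nats per hidden error. Keeping other errors from incurring the same cost may require further letters to have probabilities $1/\ln L$, $1/\ln\ln L$, and so on. We prove that these costs are unavoidable.

Our lower bounds use the combined scheme of Cover and El Gamal [2] with new choices of distributions. The double-logarithmic converse comes from an asymptotic solution of the optimization problem in [8]. The deeper terms require a new upper bound, and we show that the bound of [8, Prop. 1] does not contain them.

For binary symmetric links, the first half of the critical link rate is worth about $p\ln(1/p)$, while the second half is worth only about $p\ln\ln(1/p)$. Compress-and-forward, the usual benchmark for this channel, obtains asymptotically at most half of the first amount.

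### A. Organization of the Paper

Sections II and III give the model and the existing bounds. Section IV states the general results, and Section V treats binary symmetric links. Sections VI–IX contain the proofs, and Section X concludes.

## II. Channel Model

A symmetric primitive relay channel has finite alphabets and transition probability $W(y|x)W(z|x)$. The source maps a uniform message of rate $R$ to $X^n$. The relay sends a function $I_n$ of $Z^n$ taking at most $e^{nR_0}$ values, and the destination decodes from $(Y^n,I_n)$.

The capacity $C(R_0)$ is the supremum of the rates achievable with vanishing average error probability. It is nondecreasing and, by time sharing, concave. We write $C_{XY}=C(0)$ and $C_{XYZ}=C(\infty)$. Logarithms are natural, and $h$ is the binary entropy function.

### A. Low-Noise Channels

Let the input and output alphabets be one set $\Omega$ of size $q$. Fix a nonzero, nonnegative matrix $A$ with zero diagonal, and let
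$$W(y|x)=\varepsilon A(x,y),\qquad y\ne x .$$
Write $A(x,F)=\sum_{z\in F}A(x,z)$. A pair $(x,z)$ is an *edge* if $A(x,z)>0$. An edge is *reversible* if $(z,x)$ is also an edge, and *irreversible* otherwise. Define
$$\alpha=\frac1q\sum_{(x,z)}A(x,z),\qquad \beta=\frac1q\sum_{(x,z)\text{ reversible}}A(x,z).$$
Thus $P_e=\alpha\varepsilon$. We use the iterated logarithms
$$L=L_0=\ln(1/\varepsilon),\qquad L_{j+1}=\ln L_j ,$$
and write $R_0=\rho\varepsilon L$.

All asymptotics are for $\varepsilon\to0$, with $\rho$ fixed unless stated otherwise. Implied constants may depend on $A$, on $\rho$ and on constants fixed within a proof. In the converses, they never depend on the auxiliary random variables.

## III. Existing Bounds for Primitive Relay Channels

**Proposition 3.1 (Cut-Set Bound [2]).** The capacity is at most
$$C_{\rm CS}(R_0)=\max_{p(x)}\min\{I(X;Y,Z),\ I(X;Y)+R_0\}.$$

For low-noise channels, Appendix A shows that, uniformly in $R_0$,
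$$C_{XY}=\ln q-\alpha\varepsilon L+O(\varepsilon),\qquad C_{\rm CS}(R_0)=\ln q-(\alpha\varepsilon L-R_0)^++O(\varepsilon). \tag{1}$$
The uniform input attains both values to within $O(\varepsilon)$.

**Proposition 3.2 (El Gamal, Gohari and Nair [8, Prop. 1]).** Every achievable rate $R$ satisfies
$$R\le H(X)-I(V;X|Z)-H(X|V,Y), \tag{2}$$
$$R\le I(X;Y)+R_0-I(V;Z|X) \tag{3}$$
for some distribution $p(x)W(y|x)W(z|x)p(v|x,z)$.

We denote the resulting upper bound by $C_{\rm EGN}(R_0)$.

**Proposition 3.3 (Cover and El Gamal [2, Thm. 7]).** For every distribution of the form
$$p(u,x)W(y|x)W(z|x)p(v|u,z), \tag{4}$$
we have
$$C(R_0)\ge\min\{H(X)-I(U;X|Z)-H(X|U,V,Y),\ \ I(X;Y)+R_0-I(V;Z|U,X)\}. \tag{5}$$

To obtain this form, let both receivers decode the layer $U$ at rate $I(U;Y)=I(U;Z)$. Compress-and-forward conditioned on $U$ [12, Sec. 16.7] then adds the rate
$$\min\{I(X;V,Y|U),\ I(X;Y|U)+R_0-I(V;Z|U,X)\}.$$
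Constant $U$ gives ordinary compress-and-forward.

## IV. New Bounds for Symmetric Primitive Relay Channels

### A. Improving on the Strengthened Cut-Set Bound

In Proposition 3.2, $V$ may depend freely on whether the relay has made an error. In an actual code, such dependence must come from redundancy in the codebook. Our first theorem accounts for that redundancy.

**Theorem 4.1.** For every symmetric primitive relay channel and every $R<C(R_0)$, there are finite-valued $U,V$ with a distribution of the form (4) such that (2) and (3) hold and
$$R\le H(X)-I(U;X|Z). \tag{6}$$

The general bound in [8, Thm. 1] also has a second auxiliary variable, but it drops out for primitive channels. The new feature here is that $V$ must be generated from $Z$ and the same $U$ that appears in (6). We do not need cardinality bounds on $U$ and $V$.

### B. The Gap to the Cut-Set Bound

**Theorem 4.2.** For a low-noise channel with $R_0=\rho\varepsilon L$,
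$$C_{\rm CS}(R_0)-C(R_0)=\begin{cases}O(\varepsilon),&\rho<\alpha,\\ \alpha\varepsilon L_1+O(\varepsilon L_2),&\rho=\alpha,\\ (\alpha+\beta-\rho)\varepsilon L_1+O(\varepsilon L_2),&\alpha<\rho\le\alpha+\beta,\\ O(\varepsilon),&\rho>\alpha+\beta.\end{cases}$$
Moreover,
$$\max_{R_0}\,[C_{\rm CS}(R_0)-C(R_0)]=\alpha\varepsilon L_1+O(\varepsilon L_2).$$

To leading order, the largest gap depends only on the error probability. Beyond the corner $\rho=\alpha$, only reversible errors contribute to the double logarithm.

### C. The Next Term

The next term depends on the directed paths formed by the edges.

**Definition 4.1.** For $F\subset\Omega$ and $x\notin F$, the *depth* $\ell(x,F)$ is the least length of a directed path from $x$ that stays outside $F$ until its last step and enters $F$ along an irreversible edge. It is $\infty$ if there is no such path. We set $\ell(x,F)=0$ for $x\in F$.

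**Definition 4.2.** For $2\le k\le\infty$, a *$k$-plan* assigns weights $w(x,F)\ge0$ to the pairs with $\ell(x,F)\ge k$, subject to $\sum_Fw(x,F)\le1/q$ for each $x$. Its *mass* is $\sum w(x,F)A(x,F)$. Let $\beta_k$ be the largest mass of a $k$-plan.

For finite $k$, the *cost* of the plan is $\sum w(x,F)g_k(x,F)$, where
$$g_k(x,F)=A\big(x,\{y:\ell(y,F)=k-1\}\big).$$
For $0\le\theta\le\beta_k$, let $\gamma_k(\theta)$ be the least cost of a $k$-plan of mass at least $\theta$.

The condition $\ell(x,F)\ge2$ says that $x\notin F$ and all edges from $x$ into $F$ are reversible. Also, finite depths are less than $q$. Hence
$$\beta=\beta_2\ge\beta_3\ge\dots\ge\beta_q=\beta_\infty .$$
As the value of a linear program, $\gamma_k$ is continuous. Among pairs of depth at least $k$, we have $g_k=0$ exactly when the depth exceeds $k$. Therefore $\gamma_k(\theta)>0$ if and only if $\theta>\beta_{k+1}$.

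**Theorem 4.3.** Consider a low-noise channel with $R_0=\rho\varepsilon L$, and put $\theta=\alpha+\beta-\rho$.

1. If $2\le k<\infty$ and $0<\theta<\beta_k$, then
$$C(R_0)=\ln q-\theta\varepsilon L_1-(\gamma_k(\theta)+o(1))\,\varepsilon L_k .$$
2. If $0<\theta<\beta_\infty$, then $C(R_0)=\ln q-\theta\varepsilon L_1+O(\varepsilon)$.
3. If $0<\theta<\beta$, then $C_{\rm EGN}(R_0)=\ln q-\theta\varepsilon L_1+O(\varepsilon)$.

Thus, for every $\theta\in(0,\beta)$ other than the finitely many values $\beta_k$, the next term is either $O(\varepsilon)$ or is determined with its nonzero coefficient. In the latter case, Theorem 4.1 improves on Proposition 3.2 by an unbounded multiple of $\varepsilon$.

**Example 4.1.** Let $k\ge2$ and $\Omega=\mathbb Z_{2k}$. Suppose the channel adds $1$ with probability $\varepsilon$ and adds $k$ with probability $\varepsilon$. Only the second kind of error is reversible, so $\alpha=2$ and $\beta=1$.

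A pair contributing mass to a plan has $x+k\in F$ and $A(x,F)=1$. Repeatedly adding $1$ shows that its depth is at most $k$. For $F=\{x+k\}$ the depth is exactly $k$, since reaching $x+k-1$ requires at least $k-1$ additions of $1$. Hence $\beta_k=1$ and $\gamma_k(\theta)=\theta$. For $2<\rho<3$,
$$C(R_0)=\ln(2k)-(3-\rho)\,\varepsilon\Big[\ln\ln\tfrac1\varepsilon+(1+o(1))\underbrace{\ln\cdots\ln}_{k+1}\tfrac1\varepsilon\Big].$$

## V. Binary Symmetric Channel

Let both links be binary symmetric with crossover probability $p=\varepsilon$, so that $\alpha=\beta=1$. Here we can also bound the term of order $p$.

**Theorem 5.1.** Uniformly for $1+2L_1/L\le\rho\le2$,
$$\rho\ln\rho-o(1)\ \le\ \frac{\ln2-C(\rho pL)}p-(2-\rho)(L_1+1)\ \le\ (\rho-1)\ln4+o(1).$$

The two limiting bounds differ by at most $4/e-\ln4<0.086$. They agree as $\rho\to1$, where the capacity is therefore determined to within $o(p)$.

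The decoded layer is essential, although the relay hears the source no better than the destination does.

**Proposition 5.1.** For binary symmetric links, compress-and-forward, with or without time sharing, achieves at most $C_{XY}+R_0/2+O(p)$, uniformly in $R_0$.

### A. Cover's Critical Rate

By [9], $R_0^*=h(2p(1-p))=2pL+O(p)$. In contrast, Theorem 4.2 shows that the least link rate giving a fixed fraction $s<1$ of the gain $C_{XYZ}-C_{XY}$ is $(s+o(1))pL$. The limits $s\to1$ and $p\to0$ thus give different answers in the two orders, and their ratio is the factor of two noted in [6]. The value of the second half of the link is
$$C(R_0^*)-C(R_0^*/2)=(1+o(1))\,p\ln\ln(1/p).$$
This follows from the case $\rho=\alpha$ of Theorem 4.2, since concavity and the cut-set bound make $C$ a $1$-Lipschitz function.

## VI. Proof of Theorem 4.1

Take a sequence of reliable codes of rate greater than $R$. By Fano's inequality, $nR\le I(X^n;Y^n,I_n)$ for large $n$. Define
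$$V_i=(I_n,Z^{i-1},Y_{i+1}^n),\qquad U_i=(X_{i+1}^n,Y_{i+1}^n,Z^{i-1},Z_{i+1}^n).$$
The choice of $V_i$ is that of [8]. We repeat the derivation of (2) and (3) because all three inequalities must hold for one distribution.

Let $Q$ be an independent uniform index, and put $U=(Q,U_Q)$, $V=(Q,V_Q)$ and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. The channel is memoryless and $V_i$ is a function of $(U_i,Z_i)$, so (4) holds. As usual, $I(X^n;Z^n)\le nI(X;Z)$, and likewise for $Y$.

Replacing $Y_i$ by $Z_i$ one coordinate at a time gives
$$I(X^n;Y^n,I_n)=I(X^n;Z^n)+\sum_i\big[H(X^n|V_i,Z_i)-H(X^n|V_i,Y_i)\big].$$
Here
$$H(X^n|V_i,Z_i)\le H(X_i|V_i,Z_i)+H(X^n|V_i,X_i).$$
The corresponding relation for $Y_i$ is an equality, because $Y_i$ is independent of $(X^n,V_i)$ given $X_i$. Thus $R\le I(X;Z)+H(X|V,Z)-H(X|V,Y)$, which is (2).

Next, $nR\le I(X^n;Y^n)+nR_0-H(I_n|X^n)$, and
$$H(I_n|X^n)=I(I_n;Z^n|X^n)=\sum_i\big[H(Z_i|X_i)-H(Z_i|X^n,V_i)\big]\ge nI(V;Z|X).$$
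This gives (3). Finally,
$$nR\le H(X^n)=I(X^n;Z^n)+\sum_iH(X_i|X_{i+1}^n,Z^n)\le n\big[I(X;Z)+H(X|U,Z)\big],$$
since $Y_{i+1}^n$ is independent of $(X_i,Z^n)$ given $X_{i+1}^n$. This is (6). ∎

## VII. Proof of Theorems 4.2 and 4.3: Achievability

### A. Masking the Relay's Errors

For a distribution $\pi$ with full support on $\Omega$, define
$$J(\pi)=\sum_{x,z}\pi(x)A(x,z)\ln^+\frac{\pi(x)}{\pi(z)} .$$

**Lemma 7.1.** Let $X$ be uniform, and let its law $\pi_u$ given $U=u$ have full support. For each $u$, choose a set $\mathcal M_u$ of *masked* edges. Let $\Lambda_u$ be the set of letters entered by a reversible edge of $\mathcal M_u$, and suppose that $\Pr(X\in\Lambda_U)\le q/L$. Put
$$\omega=\mathbb E\sum_{z:(X,z)\notin\mathcal M_U}A(X,z).$$
Then, for $1/L\le\lambda\le1/q$,
$$\frac{\ln q-C(R_0)}\varepsilon\le\max\Big\{\mathbb EJ(\pi_U)+O(\lambda L),\ \ (\alpha+\omega-\rho)L+\alpha\ln\frac1\lambda+O(\lambda L)\Big\}. \tag{7}$$
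If no $\mathcal M_u$ contains two consecutive edges, the last $O(\lambda L)$ can be replaced by $O(1)$. The constants depend only on $A$.

*Proof.* Given $(U,Z)=(u,z)$, let $V=z'$ with probability $\lambda$ for each $(z,z')\in\mathcal M_u$, and let $V=z$ otherwise. We bound the three losses in (5).

*The term $I(U;X|Z)$.* Since entropy is at most cross entropy,
$$H(Z|U=u)\le-\sum_z\Pr(Z=z|u)\ln\pi_u(z)\le H(\pi_u)+\varepsilon J(\pi_u).$$
Also $H(X)-H(Z)=O(\varepsilon)$. Hence
$$I(U;X|Z)=I(U;X)-I(U;Z)\le\varepsilon\,\mathbb EJ(\pi_U)+O(\varepsilon).$$

*The term $H(X|U,V,Y)$.* Let $T$ indicate the event that $V\ne Y$ and $(Y,V)\notin\mathcal M_U$. This event requires $Y\ne Z$, so $\Pr(T=1)=O(\varepsilon)$.

If $Y\ne X$, $T=0$ and $V=X$, then $(Y,X)$ is a reversible masked edge, so $X\in\Lambda_U$. Since $Y$ is independent of $(U,V)$ given $X$,
$$\delta:=\Pr(Y\ne X,T=0)\le O(\varepsilon)\big[\Pr(V\ne X)+\Pr(X\in\Lambda_U)\big]=O(\lambda\varepsilon).$$
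Consequently,
$$H(X|U,V,Y)\le h(\delta)+(\delta+\Pr(T=1))\ln q=O(\lambda\varepsilon L).$$

*The term $I(V;Z|U,X)$.* Fix $(u,x)$. Let $K_z$ be the law of $V$ given $(u,z)$, and put $\bar K=\sum_zW(z|x)K_z$. The conditional mutual information is $\sum_zW(z|x)D(K_z\|\bar K)$.

We have $K_z/\bar K\le1/W(z|x)$. The divergence is therefore $O(\varepsilon)$ for $z=x$, and at most $L+O(1)$ for any edge $(x,z)$.

For a masked edge, $\bar K(z)\ge\lambda/2$, so the value $V=z$ contributes at most $\ln(2/\lambda)$ to the divergence. The other values have total $K_z$-probability at most $q\lambda$ and contribute $O(\lambda L)$. They are absent if no masked edge leaves $z$. Averaging gives
$$I(V;Z|U,X)\le\varepsilon\big[\omega L+\alpha\ln(1/\lambda)+O(\lambda L)\big],$$
with the stated improvement of the error term. Now apply (5) and (1). ∎

### B. The Cases $\rho\le\alpha$ and $\rho>\alpha+\beta$

Let $U$ be uniform on $\Omega$, let $\pi_u(z)=1/L$ for $z\ne u$, and mask the edges leaving $u$. Then $\mathbb EJ(\pi_U)\le\alpha L_1$ and $\omega=O(1/L)$, and there are no consecutive masked edges. With $\lambda=1/L$, (7) and (1) give
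$$C_{\rm CS}(R_0)-C(R_0)\le\alpha\varepsilon L_1+O(\varepsilon)\quad\text{uniformly in }R_0. \tag{8}$$

If $\rho<\alpha$, take $\lambda$ to be a sufficiently small constant instead. The right side of (7) is then $(\alpha-\rho)L+O(1)$, so the gap is $O(\varepsilon)$.

If $\rho>\alpha+\beta$, take $U$ constant, mask the irreversible edges, and put $\lambda=1/L$. Then $J=0$ and $\omega=\beta$, so the gap is again $O(\varepsilon)$.

### C. The Case $\alpha<\rho\le\alpha+\beta$

Let $k$ be finite and $0\le\theta<\beta_k$. Fix $\eta>0$. By continuity of $\gamma_k$, there is a $k$-plan $w$ with mass greater than $\theta$, cost at most $\gamma_k(\theta)+\eta$, and $\sum_Fw(x,F)<1/q$ for every $x$.

Fix a small $\sigma>0$. For each pair $(x,F)$ in the plan, define $\pi=\pi_{x,F}$ by
$$\pi(y)=\begin{cases}1/L_{\ell(y,F)},&\ell(y,F)<k,\\ \sigma,&\ell(y,F)\ge k,\ y\ne x,\end{cases}$$
with the remaining probability on $x$. Let $\mu(x,F)$ be the sum of $\pi(y)A(y,z)$ over the reversible edges $(y,z)$ entering $F$ from outside. For small $\varepsilon$, we have $\mu(x,F)\ge(1-q\sigma)A(x,F)$.

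The edges $(y,z)$ contribute to $J(\pi)$ as follows.

- Edges starting in $F$ contribute zero.
- Reversible edges entering $F$ from outside contribute at most $\mu(x,F)L_1$ in total.
- An irreversible edge entering $F$ from outside has $\pi(y)=1/L_1$ and contributes $O(1)$.
- An edge with $\ell(z,F)\ge k$ has $\pi(z)\ge\sigma$ and contributes $O(1)$.
- Every other edge has $1\le j=\ell(z,F)<k$ and $\ell(y,F)\le j+1$. It contributes at most $\pi(y)A(y,z)L_{j+1}$. This is $O(1)$ if $\ell(y,F)<k$, and otherwise $j=k-1$.

It follows that
$$J(\pi)\le\mu(x,F)L_1+\big(g_k(x,F)+q\alpha\sigma\big)L_k+O(1). \tag{9}$$

For small $\sigma$, the sum $\sum w\mu$ exceeds $\theta$ by a positive constant. We can therefore choose $s\in[0,1]$ with
$$s\sum w\mu=\theta+(\alpha+1)L_1/L .$$
Let $U=(x,F)$ with probability $s\,w(x,F)$, and let $U=*$ otherwise. Choose $\pi_*$ to make $X$ uniform. Because $\sum_Fw(x,F)<1/q$, this is possible for small $\sigma$, and the entries of $\pi_*$ are bounded away from zero. Hence $J(\pi_*)=O(1)$.

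Always mask the irreversible edges. When $U=(x,F)$, also mask the edges entering $F$ from outside. Then $\Pr(X\in\Lambda_U)\le q/L$ and $\omega=\beta-s\sum w\mu$. With $\lambda=1/L$, the second entry in (7) is $-L_1+O(1)$, and the first is bounded by (9). Since $\eta$ and $\sigma$ are arbitrarily small,
$$\ln q-C(R_0)\le\varepsilon\big[\theta L_1+(\gamma_k(\theta)+o(1))L_k\big]. \tag{10}$$

Taking $k=2$ completes the achievability part of Theorem 4.2. For $k=\infty$, the same construction applies and every edge in the last item above contributes $O(1)$. The right side of (10) then becomes $\theta\varepsilon L_1+O(\varepsilon)$.

## VIII. Proof of Theorems 4.2 and 4.3: Converse

### A. The Cost of an Error

Assume $\rho\ge\alpha$. Apply Theorem 4.1 with $R=C(R_0)-\varepsilon^2$, and put
$$d=\frac{\ln q-R}\varepsilon,\quad c_1=\frac{I(V;X|Z)}\varepsilon,\quad c_2=\frac{H(X|V,Y)}\varepsilon,\quad c_3=\frac{I(V;Z|X)}\varepsilon .$$
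By (8), $d=O(L_1)$. By (1)–(3),
$$c_1+c_2\le d,\qquad c_3\le(\rho-\alpha)L+d+O(1). \tag{11}$$
Also $\ln q-H(X)\le\varepsilon d$. By Pinsker's inequality, the laws of $X$ and $Z$ are within $O(\sqrt{\varepsilon L})$ of uniform.

Define the *error measure* $\nu(u,v,x,z)=p(u,v,x,z)/\varepsilon$ on $\{x\ne z\}$. Write $\langle\cdot\rangle$ for integration against $\nu$, and $\langle\cdot\rangle_{\rm r}$ for its restriction to reversible edges. Their total masses are $\alpha$ and $\beta$, up to $O(\sqrt{\varepsilon L})$. On the support of $\nu$, let
$$f=\max\{1,\ p(z|v,x)/\varepsilon\},\qquad b=\max\{1,\ p(x|v,z)/\varepsilon\}.$$
Both lie in $[1,1/\varepsilon]$. Below, $p(v,z)$ means $\Pr(V=v,Z=z)$.

**Lemma 8.1.** There is a constant $c_0>0$, depending only on $A$, such that
$$c_1\ge\langle\ln b\rangle-O(1),\qquad c_3\ge\langle\ln f\rangle-O(1), \tag{12}$$
$$c_2\ge c_0\Big\langle\frac{L-\ln b}f\Big\rangle-O(1),\qquad c_2\ge c_0\Big\langle\frac{L-\ln f}b\Big\rangle_{\rm r}-O(1). \tag{13}$$

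*Proof.* Write each mutual information as a sum of nonnegative terms $P\ln(P/P')-P+P'$, with $P=p(v,x,z)$. For $c_1$, take $P'=p(v,z)p(x|z)$ and keep the terms with $x\ne z$ and $b>1$. Since $p(x|z)=O(\varepsilon)$, each is at least $P(\ln b-O(1))$. For $c_3$, argue in the same way with $P'=p(v,x)W(z|x)$. This proves (12).

The function $\chi(s,t)=s\ln(1+t/s)$ is increasing in both arguments and homogeneous of degree one. For fixed $v$, let $\xi_x=\Pr(V=v,X=x)$. Keeping only the terms of $H(X|V,Y)$ with $X\ne Y$ gives
$$c_2\ge\frac1\varepsilon\sum_v\sum_{\text{edges }(x,y)}\chi\big(\varepsilon A(x,y)\xi_x,\ \xi_y/2\big)\ge2c_0\sum_v\sum_{\text{edges }(x,y)}\chi(\xi_x,\xi_y/\varepsilon).$$

Call $(v,z)$ *good* if $\Pr(X=z|V=v,Z=z)\ge1/2$. For a good pair and an edge $(x,z)$, abbreviate $\nu=\nu(v,x,z)$. Then $\xi_x\ge\nu/f$ and $\xi_z\ge\nu/(2b)$, so
$$\chi(\xi_x,\xi_z/\varepsilon)\ge\frac{\nu(L-\ln b)}{2f},\qquad \chi(\xi_z,\xi_x/\varepsilon)\ge\frac{\nu(L-\ln f)}{2b}.$$
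The second term occurs in the sum whenever $(x,z)$ is reversible. This proves (13) with the integrals restricted to good pairs.

The other pairs have total probability at most $2\Pr(X\ne Z)=O(\varepsilon)$. We always have $\nu(L-\ln b)\le p(v,z)/\varepsilon$ and $\nu/b\le p(v,z)$. These pairs therefore contribute $O(1)$ to either integral. ∎

We combine these estimates using the elementary inequality
$$\ln s+\frac{Nt}s\ge\ln(s+Nt)\ge t\ln(1+N),\qquad s\ge1,\ \ 0\le t\le1,\ \ N\ge0. \tag{14}$$

### B. The Double Logarithm

Suppose $\rho=\alpha$. Integrate (14) with $s=f$, $t=1-(\ln b)/L$ and $N=L/L_1$. Since $c_1,c_2=O(L_1)$, Lemma 8.1 gives $N\langle t/f\rangle=O(1)$ and $\langle t\rangle\ge\alpha-O(L_1/L)$. By (11),
$$d\ge c_3-O(1)\ge\alpha(L_1-L_2)-O(1).$$
Together with (8), this proves the case $\rho=\alpha$ and the formula for the largest gap.

Now suppose $0<\theta<\beta$. From here on, let $t=1-(\ln f)/L$. By (11) and (12),
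$$\langle t\rangle_{\rm r}\ge\theta-O(L_1/L). \tag{15}$$
Integrate (14) over reversible edges with $s=b$ and $N=c_0L/2$. Lemma 8.1 yields
$$c_1+c_2/2\ge\theta L_1-O(1). \tag{16}$$
In particular, $d\ge\theta L_1-O(1)$. In the remaining cases of Theorem 4.2, the cut-set bound itself is the required converse. This completes Theorem 4.2 and part 2 of Theorem 4.3.

Only (2) and (3) have been used, so the same upper bound holds for $C_{\rm EGN}$. Appendix B gives the matching lower bound and completes part 3.

### C. The Iterated Logarithm

Let $2\le k<\infty$ and $0<\theta<\beta_k$. By (10), $d\le\theta L_1+O(L_k)$. Comparing (11) with (16) gives $c_2=O(L_k)$.

*Step 1: Passing from $V$ to $U$.* Let $\pi_u$ and $\hat\pi_u$ be the laws of $X$ and $Z$ given $U=u$. They satisfy
$$\pi_u(z)/2\le\hat\pi_u(z)\le\pi_u(z)+O(\varepsilon).$$
Put $B=\max\{1,\pi_u(x)/\hat\pi_u(z)\}$. Since $p(x|u,z)=\varepsilon A(x,z)\pi_u(x)/\hat\pi_u(z)$, the proof of (12) applies to $I(U;X|Z)$. The new constraint (6) then gives
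$$d\ge\langle\ln B\rangle-O(1). \tag{17}$$

The factorization (4) gives
$$\sum_u\frac{\nu(u,v,x,z)}B\le A(x,z)\sum_up(u)\hat\pi_u(z)p(v|u,z)=A(x,z)\,p(v,z).$$
The left side is also at most $\nu(v,x,z)$. On the other hand,
$$\nu(v,x,z)/b=\min\{\nu(v,x,z),\,p(v,z)\}.$$
As $t$ does not depend on $u$, (13) implies
$$\langle t/B\rangle_{\rm r}=O\big(\langle t/b\rangle_{\rm r}\big)=O(L_k/L). \tag{18}$$

*Step 2: Removing the main term.* Fix $0<\eta<1/2$ and set
$$F(u)=\{z:\pi_u(z)\le L^{\eta-1}\}.$$
Given $u$, call an edge *flagged* if it is reversible and enters $F(u)$ from outside.

Edges starting in $F(u)$ have total $\nu$-mass $O(L^{\eta-1})$. Edges ending outside $F(u)$ have $B\le2L^{1-\eta}$. By (15) and (18),
$$\langle t\rangle_{\rm flagged}\ge\theta-O(L_kL^{-\eta}). \tag{19}$$
Integrating (14) over flagged edges, with $s=B$ and $N=L/L_k$, gives
$$\langle\ln B\rangle_{\rm flagged}\ge\theta L_1-O(L_{k+1}).$$
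Let $S_u$ be the sum of $\pi_u(x)A(x,z)\ln B$ over the unflagged edges. By (17),
$$\mathbb ES_U\le d-\theta L_1+O(L_{k+1})=O(L_k). \tag{20}$$

*Step 3: Letters of small depth are rare.* Call $u$ *regular* if $S_u\le L_k^2$. By (20), $U$ is regular with probability $1-o(1)$. We claim that, for small $\varepsilon$ and every regular $u$,
$$\pi_u(y)\le L_j^{\eta-1}\quad\text{whenever }\ell(y,F(u))=j<k. \tag{21}$$

For $j=0$ this is the definition of $F(u)$. For $j\ge1$, take the first edge $(y,z)$ of a shortest path in Definition 4.1. Its endpoint has depth $j-1$. The edge is unflagged, because it is irreversible if $j=1$ and ends outside $F(u)$ otherwise.

By induction, $\hat\pi_u(z)\le2L_{j-1}^{\eta-1}$. If (21) failed at $y$, this edge would have
$$\ln B\ge(1-\eta)(L_j-L_{j+1})-\ln2\ge L_j/3 .$$
Then $S_u\ge A(y,z)L_j^\eta/3>L_k^2$, since $L_k\le\ln L_j$. This contradiction proves (21).

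*Step 4: Extracting a plan.* For pairs of depth at least $k$, define
$$w(x,F)=\Pr(X=x,\ F(U)=F,\ U\text{ regular}).$$
By (21), these pairs account for probability $1-o(1)$. Since $t\le1$, (19) shows that $w$ has mass at least $\theta-o(1)$. Also $\sum_Fw(x,F)\le1/q+o(1)$. After rescaling by $1-o(1)$, it is a $k$-plan. Continuity of $\gamma_k$ gives $\sum wg_k\ge\gamma_k(\theta)-o(1)$.

For regular $u$, an edge $(x,y)$ with $\ell(y,F(u))=k-1$ is unflagged. By (21), it satisfies
$$\pi_u(x)\ln B\ge\pi_u(x)\big[\ln\pi_u(x)+(1-\eta)L_k-\ln2\big]\ge(1-\eta)\pi_u(x)L_k-O(1).$$
Hence $\mathbb ES_U\ge(1-\eta)(\gamma_k(\theta)-o(1))L_k$. Combining this with (20), and then letting $\eta\to0$, gives
$$d\ge\theta L_1+(\gamma_k(\theta)-o(1))L_k .$$
This matches (10) and proves part 1 of Theorem 4.3. ∎

## IX. Proof of Theorem 5.1 and Proposition 5.1

Let $\psi(s,t)=\chi(s,t)+\chi(t,s)=(s+t)h(s/(s+t))$. This function is symmetric, increasing and homogeneous. The function
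$$\varphi(s)=\psi(s,1)=(1+s)\ln(1+s)-s\ln s$$
is concave, vanishes at zero, and satisfies $\ln(1+s)\le\varphi(s)\le\ln(1+s)+1$.

### A. Achievability

Let $U$ be uniform, and let $X\oplus U$ be independent of $U$ and Bernoulli with parameter $a=1/L$. Set $V=1$ if $Z\ne U$. If $Z=U$, let $V$ be Bernoulli with parameter $\lambda=L^{-2}$.

Concavity of $h$ gives
$$I(U;X|Z)=h(a+p(1-2a))-h(a)\le pL_1 .$$
When $X=U$, comparison with the Bernoulli$(\lambda)$ law bounds the information between $V$ and $Z$ by $p\ln(1/\lambda)$. When $X\ne U$, that information is at most $h(p)$. Thus
$$I(V;Z|U,X)\le2pL_1+O(p).$$

By symmetry, condition on $U=0$. The four values $(Y,V)=(0,0),(1,0),(0,1),(1,1)$ give
$$H(X|U,V,Y)\le\psi(1,ap^2)+\psi(p,ap)+\psi(1,ap)+\psi(p(\lambda+p),1).$$
The third term is $p+o(p)$, and the others are $o(p)$. By (5),
$$C(pL+2pL_1)\ge\ln2-p(L_1+1+o(1)).$$

Taking $U$ constant and $V=Z$ achieves $C_{XYZ}=\ln2-p\ln4+o(p)$ at link rate $h(2p(1-p))$. This rate is $2pL+O(p)$ and exceeds $2pL$ for small $p$. Time sharing between the two schemes, with weight $2-\rho+O(L_1/L)$ on the first, proves the right inequality of Theorem 5.1.

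### B. Converse

Use the notation of Section VIII-A, whose estimates are uniform for $1\le\rho\le2$. For each $(v,z)$, put $x=1-z$ and
$$r=p(x|v,z)/p,\qquad\kappa=L-\ln f\in[0,L],$$
with $\kappa=0$ if $r=0$. Expectations below are over $(V,Z)$. We have $\mathbb Er=1$ and, by (12),
$$\mathbb E[r\kappa]\ge L-c_3-O(1). \tag{22}$$

From (2) and $I(X;Z)\le\ln2-h(p)$,
$$pd\ge h(p)-\mathbb Eh(pr)+H(X|V,Y).$$
The bounds $s\ln(e/s)-s^2\le h(s)\le s\ln(e/s)$ show that the first two terms total at least $p\,\mathbb E[r\ln r]-p^2$.

For the last term, use
$$\Pr(V=v,X=x)\ge p(v,z)\,p\,re^\kappa,\qquad \Pr(V=v,X=z)\ge p(v,z)(1-pr).$$
Summing the contributions of $(V,Y)=(v,x)$ gives
$$H(X|V,Y)\ge p\,\mathbb E\big[(1-p)(1-pr)\varphi(re^\kappa)\big].$$
Since $\varphi(re^\kappa)=O(L)$, we obtain
$$d\ge\mathbb E\big[r\ln r+\varphi(re^\kappa)\big]-o(1). \tag{23}$$

We claim that, uniformly in $r\ge0$, $0\le\kappa\le L$ and $1\le\rho\le2$,
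$$r\ln r+\varphi(re^\kappa)\ge\frac{r\kappa}L\ln\frac L\rho+(1+\ln\rho)r+(\ln\rho-\rho+1)-o(1)(1+r). \tag{24}$$

Suppose first that $\kappa\le L/L_1^2$. The first term on the right is then at most $r/L_1$. The left side is at least $(1+r)\ln(1+r)$, and the tangent to this convex function at $r=\rho-1$ gives (24).

Suppose next that $\kappa>L/L_1^2$. Since $s^{-1}\ln(s/\rho)$ decreases for $s\ge e\rho$, we have $(\kappa/L)\ln(L/\rho)\le\ln(\kappa/\rho)$. Also $\ln\rho-\rho+1\le0$. It therefore suffices to bound the left side below by $r(1+\ln\kappa)-o(1)$.

- If $r\ge1$, then $\varphi(re^\kappa)\ge\kappa\ge r(1+\ln(\kappa/r))$, as required.
- If $r<1$, concavity gives $\varphi(re^\kappa)\ge r\kappa$. Minimizing over $r$ gives $r\ln r+r(\kappa-1-\ln\kappa)\ge-\kappa e^{-\kappa}$, which tends to zero.

This proves (24). By (11) and (22), $\mathbb E[r\kappa]/L\ge2-\rho-O(L_1/L)$. Taking expectations in (24) yields
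$$d\ge(2-\rho)(L_1+1)+\rho\ln\rho-o(1).$$
This completes Theorem 5.1. ∎

### C. Proof of Proposition 5.1

For compress-and-forward, $I(V;X|Z)=0$, so (2) holds with $R=I(X;V,Y)$. Define $d$ from this $R$.

Suppose $R>C_{XY}$. Then $X$ is within $O(\sqrt{pL})$ of uniform, and the Markov chain $V-Z-X$ gives $r=1+O(\sqrt{pL})$. Inequalities (22) and (23) still apply and give $d\ge L-c_3-O(1)$. Equivalently,
$$I(X;V,Y)-I(V;Z|X)\le C_{XY}+O(p).$$
This is immediate when $R\le C_{XY}$.

The two entries of (5), with $U$ constant, therefore sum to at most $2C_{XY}+R_0+O(p)$. Time sharing preserves this bound, and the minimum of the two entries is at most half their sum. ∎

## X. Conclusion

For nearly noiseless symmetric primitive relay channels, the largest gap to the cut-set bound is asymptotically $P_e\ln\ln(1/P_e)$. Beyond the corner of the cut-set bound, reversible errors determine the coefficient of the double logarithm. Directed paths ending in irreversible errors determine the next term. The Cover–El Gamal scheme attains both terms, and the converse for the second uses the coupled auxiliary variables of Theorem 4.1.

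We have not determined the term of order $\varepsilon$ in general, or the order of the next term at the exceptional values $\theta=\beta_k$. For binary symmetric links, a gap of at most $(0.086+o(1))p$ remains in Theorem 5.1. We expect the time-sharing constant $(\rho-1)\ln4$ to be correct, but have not proved this.

## Appendix A: Proof of (1)

We have $H(Y|X=x)=\varepsilon LA(x,\Omega)+O(\varepsilon)$. If the input is at $\ell_1$ distance $s$ from uniform, Pinsker's inequality gives $H(Y)\le\ln q-s^2/2+O(\varepsilon)$. Hence
$$I(X;Y)\le\ln q-\alpha\varepsilon L-s^2/2+O(s\varepsilon L)+O(\varepsilon)\le\ln q-\alpha\varepsilon L+O(\varepsilon).$$
The uniform input attains this value to within $O(\varepsilon)$.

Furthermore, $\Pr(Y\ne Z)=O(\varepsilon)$ and $\Pr(Y=Z\ne X)=O(\varepsilon^2)$, so $H(X|Y,Z)=O(\varepsilon)$. The uniform input thus also gives $I(X;Y,Z)=\ln q-O(\varepsilon)$. This proves (1).

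## Appendix B: A Lower Bound on $C_{\rm EGN}$

Let $X$ be uniform. Form $V_0$ from $Z$ as in Lemma 7.1, masking the irreversible edges with $\lambda=1/L$. Obtain $V$ by erasing $V_0$ with probability $\tau$ if $(X,Z)$ is a reversible edge, and with probability $1/L$ otherwise. This dependence on $X$ is permitted in Proposition 3.2.

Given $Z$, only the erasure indicator carries information about $X$. Comparing its law with Bernoulli$(1/L)$ gives
$$I(V;X|Z)\le\tau\beta\varepsilon L_1+O(\varepsilon).$$
Since $\Pr(V\ne X)=O(1/L)$, the entropy estimate in Lemma 7.1, with $T=0$ on erasures, gives $H(X|V,Y)=O(\varepsilon)$.

In the divergence estimate of that lemma, the erasure symbol has $\bar K$-probability at least $1/(2L)$. An irreversible edge therefore has divergence $O(L_1)$, and a reversible edge has divergence at most $(1-\tau)L+O(L_1)$. Thus
$$I(V;Z|X)\le(1-\tau)\beta\varepsilon L+O(\varepsilon L_1).$$

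Choose $\tau\beta=\theta+cL_1/L$ with $c$ a sufficiently large constant. This is possible because $\theta<\beta$. The right side of (3) is then at least $\ln q$, and that of (2) is at least $\ln q-\theta\varepsilon L_1-O(\varepsilon)$. This completes part 3 of Theorem 4.3.
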